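# Locally Convergent Random Search Can Take Doubly Exponential Time to Leave a Plateau

Claude

*Autonomous unpublished manuscript*

This article studies how the locally convergent random-search algorithms of Hong and Nelson behave where the objective function is flat. With independent, nondegenerate, finite-variance noise and equal allocation, an algorithm that samples finitely many solutions settles at the value of a plateau that has no downhill exit. Finding an exit, however, can be extremely slow. Suppose that the noise is normal with a common variance, the sample size grows at most geometrically, and each iteration estimates only the starting solution and solutions near the sample best. If the search starts on a plateau and the nearest better solution is $L$ steps away in a straight line across it, then with high probability that solution or another better one is first sampled after $\exp(\exp(\Theta(L)))$ observations. On two families of problems, one unbounded and one finite, and with slowly growing sample sizes, revised COMPASS needs doubly exponentially many observations while the original COMPASS needs at most $\exp(O(L^2\log^2L))$. A sequential allocation rule crosses the one-dimensional plateau with a budget of order $L^2$.

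Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: Stochastic processes

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random search, discrete optimization via simulation, plateaus, escape time

## 1. INTRODUCTION

Discrete optimization via simulation (DOvS) seeks to minimize the expected output of a stochastic simulation over integer-ordered decision variables. Such an objective function may be flat, or nearly flat, over many neighboring solutions. For instance, extra units of a resource may be of no use until there are enough of them to open another production line.

Hong and Nelson [2007] gave a framework for locally convergent random-search (LCRS) algorithms for these problems. Its main economy is that an iteration needs to estimate only the starting solution, the newly sampled solutions, and the neighborhood of the sample-best solution. They used this fact to revise the COMPASS algorithm [Hong and Nelson 2006], which estimates every solution it has ever sampled. When the local minimizer is unique, they showed that the revision is asymptotically more efficient.

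Their convergence theorem says little about a flat region, because every interior point of the region is a local minimizer. In this article we ask whether an LCRS algorithm finds its way off such a region, and at what cost. We concentrate on the equal simulation-allocation rule that Hong and Nelson use in their comparison, and we obtain four answers.

(1) With independent, nondegenerate, finite-variance noise, the algorithm does find its way off. If it samples finitely many solutions, then its limiting objective value is that of a plateau with no downhill exit (Theorem 3.2).

(2) With normal noise of common variance, local estimation sets, and sample sizes that grow at most geometrically, crossing a plateau that contains the starting solution takes a number of observations that is doubly exponential in the distance (Theorem 4.5). The lower bound has a version for near ties.

(3) Under the same noise, a sequential allocation rule with local estimation sets follows a given path through a flat region with a budget quadratic in its length (Theorem 5.1).

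(4) Under the same noise and with slowly growing sample sizes, the ranking of the two versions of COMPASS can be reversed by a full exponential. We give a finite and an unbounded example (Theorem 6.2).

The two exponentials have different sources. Because observations are accumulated, the order of tied solutions typically changes only when the sample size is multiplied by a constant factor, so the natural clock of the search is the logarithm of the sample size. Because the starting solution is always estimated, it regains the lead at a constant rate on this clock, and a local algorithm then loses all of its progress.

Earlier studies of the finite-time behavior of COMPASS concern the dimension rather than ties. Hong et al. [2010] and Xu et al. [2013] explain why uniform sampling slows it down, and Fan et al. [2024] review this work. Zhang et al. [2023] bound the simulation cost of other algorithms under convexity. Plateaus have been studied for noise-free local search [Frank et al. 1997; Jansen and Wegener 2001], where an algorithm that accepts ties can cross a path-like plateau in polynomial time. Tied alternatives have been studied for bandit algorithms [Kalvit and Zeevi 2021], which have no neighborhood structure. The models closest to our mechanism come from physics. Otwinowski et al. [2011] show that a fluctuating landscape can move a greedy walker, and Evans and Majumdar [2011] show that a diffusion reset at Poisson times needs exponential time to reach a distant target. In our problem the resets are produced by the data, and the sampling scheme may adapt to those data. To our knowledge, escape from plateaus has not been analyzed for LCRS algorithms.

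Our bounds on the escape time are asymptotic, and their constants are far from sharp. They do not cover nonnormal noise, or a plateau that is much better than the starting solution.

Section 2 recalls the framework. We prove that the algorithm escapes in Section 3 and determine the escape time in Section 4. Section 5 presents the sequential allocation rule, and Section 6 compares the two versions of COMPASS.

## 2. LCRS ALGORITHMS AND PLATEAUS

We wish to minimize $g(\mathbf x)$ over $\mathbf x\in\Theta\subset\mathcal Z^d$, using observations $G_1(\mathbf x),G_2(\mathbf x),\dots$ with mean $g(\mathbf x)$. Let $B(\mathbf x,u)=\{\mathbf y\in\Theta:\|\mathbf y-\mathbf x\|\le u\}$. The local neighborhood of $\mathbf x$ is $\mathcal{LN}(\mathbf x)=B(\mathbf x,1)$, and $\mathbf x$ is a local minimizer if it minimizes $g$ over $\mathcal{LN}(\mathbf x)$.

A *path* is a sequence of distinct solutions, each a local neighbor of the one before. A *plateau* is a maximal set of solutions that have a common value of $g$ and are connected by paths within the set. It may be a single solution. Following Frank et al. [1997], we call a plateau a *bench* if one of its members has a strictly better local neighbor. Otherwise we call it a *basin*. Notice that all but one of the members of a bench may be local minimizers.

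The algorithms of Hong and Nelson [2007] have the following form.

**The Generic Algorithm**

*Step 0.* Given a starting solution $\mathbf x_0$, set $k=0$, $\widehat{\mathbf x}_0=\mathbf x_0$ and $\mathcal S(0)=\{\mathbf x_0\}$.

*Step 1.* Increase $k$ by one. Sample a finite set $\mathcal S_k\subset\Theta$, and put $\mathcal S(k)=\mathcal S(k-1)\cup\mathcal S_k$.

*Step 2.* Choose an estimation set $\mathcal E_k\subset\mathcal S(k)$ and take further observations from its members. Let $N_k(\mathbf x)$ be the number of observations of $\mathbf x$ taken so far, and let $\bar G_k(\mathbf x)$ be their average.

*Step 3.* Let $\widehat{\mathbf x}_k$ minimize $\bar G_k$ over $\mathcal E_k$, and return to Step 1.

We call the sample-best solution $\widehat{\mathbf x}_k$ the *incumbent*, and we write $\mathcal S(\infty)=\bigcup_k\mathcal S(k)$. Every decision may depend on the history of the run and on fresh auxiliary random numbers, which are independent of all observations.

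*Condition 1.* There is an $\epsilon>0$ such that, given the history through iteration $k-1$, each member of $\mathcal{LN}(\widehat{\mathbf x}_{k-1})\setminus\mathcal S(k-1)$ belongs to $\mathcal S_k$ with probability at least $\epsilon$.

*Condition 2.* The set $\mathcal E_k$ contains $\mathbf x_0$, $\mathcal S_k$ and $\mathcal{LN}(\widehat{\mathbf x}_{k-1})\cap\mathcal S(k-1)$. Moreover, $\min_{\mathbf x\in\mathcal E_k}N_k(\mathbf x)$ is positive and tends to infinity.

These are the conditions of Hong and Nelson [2007], without two finiteness requirements that are automatic when $\Theta$ is finite. Condition 2 implies that $\widehat{\mathbf x}_{k-1}\in\mathcal E_k$. Since the auxiliary random numbers are independent of the observations, the bound in Condition 1 still holds if we also condition on all observations, including those not yet taken.

*Condition 3.* There are deterministic integers $1\le n_1\le n_2\le\cdots$, with $n_k\to\infty$, such that $N_k(\mathbf x)=n_k$ for all $\mathbf x\in\mathcal E_k$.

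*Condition 4.* There is a $\Delta\ge1$ such that $\mathcal E_k\subset\{\mathbf x_0\}\cup B(\widehat{\mathbf x}_{k-1},\Delta)$ for all $k$.

Condition 3 is the equal simulation-allocation rule. Condition 4 says that the algorithm samples and estimates locally. An algorithm that samples only local neighbors, and estimates only what Condition 2 demands, satisfies it with $\Delta=1$.

## 3. ESCAPE OF THE GENERIC ALGORITHM FROM BENCHES

In this section we need only the following assumption on the noise.

*Assumption 1.* All observations are independent. For each $\mathbf x\in\Theta$, the $G_i(\mathbf x)$ are identically distributed with variance $0<\sigma^2(\mathbf x)<\infty$.

We first show that any prescribed order of tied solutions recurs infinitely often (i.o.) and persists for several iterations.

**LEMMA 3.1.** *Suppose that Assumption 1 is satisfied and that $n_k$ is as in Condition 3. Let $R\subset\Theta$ be finite, let $\psi$ be an integer-valued function on $R$, and let $J\ge1$. Let $A_k$ be the event that*

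$$\psi(\mathbf x)<\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}[G_i(\mathbf x)-g(\mathbf x)]<\psi(\mathbf x)+1$$

*for all $\mathbf x\in R$ and $j=k+1,\dots,k+J$. Then $\Pr\{A_k\text{ i.o.}\}=1$.*

PROOF. Choose a subsequence of $k$ along which each ratio $n_{k+j}/n_{k+j+1}$, $1\le j<J$, converges. For each $\mathbf x$, the central limit theorem shows that the $J$ normalized sums converge jointly to a normal vector along this subsequence. The first coordinate of this vector has a positive density. Each later coordinate equals the preceding one if the limiting ratio is 1, and has a positive conditional density otherwise. The limit therefore gives positive probability to the open cube $(\psi(\mathbf x),\psi(\mathbf x)+1)^J$.

By independence across solutions, $\Pr\{A_k\text{ i.o.}\}\ge\limsup_k\Pr\{A_k\}>0$. The event $\{A_k\text{ i.o.}\}$ is unchanged by finite permutations of the vectors $(G_i(\mathbf x))_{\mathbf x\in R}$, so the Hewitt–Savage zero-one law completes the proof. □

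**THEOREM 3.2.** *Suppose that Assumption 1 is satisfied and Conditions 1–3 hold. Then, with probability 1 on the event that $\mathcal S(\infty)$ is finite, there is a basin all of whose members are the incumbent infinitely often, and $g(\widehat{\mathbf x}_k)$ equals the value of that basin for all large $k$.*

PROOF. Let $\mathcal R$ be the finite set of solutions that are the incumbent i.o. We begin as in Hong and Nelson [2007]. By the strong law of large numbers, $g(\widehat{\mathbf x}_k)=\min_{\mathcal E_k}g$ for large $k$. Since $\widehat{\mathbf x}_{k-1}\in\mathcal E_k$, this value is eventually nonincreasing, and hence eventually constant. By Condition 1 and the conditional Borel–Cantelli lemma, every local neighbor of a member of $\mathcal R$ is eventually sampled. Thus, for large $k$,

$$\widehat{\mathbf x}_k\in\mathcal R\quad\text{and}\quad\mathcal{LN}(\widehat{\mathbf x}_{k-1})\subset\mathcal E_k.\tag{1}$$

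It follows that $\mathcal R$ consists of local minimizers with a common value. A plateau of local minimizers is a basin, so it remains to show that $\mathcal R$ contains a whole plateau.

Fix a finite set $R$ on which $g$ is constant and which contains no whole plateau. There are countably many such sets. For $\mathbf x\in R$, let $\psi(\mathbf x)\in\{1,\dots,|R|\}$ be the least number of steps within the plateau of $\mathbf x$ needed to leave $R$. Enlarge $R$ by its local neighbors that have the same value of $g$, and set $\psi=0$ on the added solutions. Define $A_k$ as in Lemma 3.1 for the enlarged set, with $J=|R|$.

Suppose that $\mathcal R=R$ and that $A_k$ occurs for a large $k$. For $j=k+1,\dots,k+J$, Eq. (1) shows that $\mathcal E_j$ contains a solution $\mathbf y$ with $\psi(\mathbf y)=\psi(\widehat{\mathbf x}_{j-1})-1$. Since $\bar G_j(\widehat{\mathbf x}_j)\le\bar G_j(\mathbf y)$, we have $\psi(\widehat{\mathbf x}_j)\le\psi(\mathbf y)$. Hence $\psi(\widehat{\mathbf x}_{k+J})\le0$, which contradicts $\widehat{\mathbf x}_{k+J}\in R$. By Lemma 3.1, the case $\mathcal R=R$ has probability zero. □

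In particular, if $\Theta$ is finite and has only one basin, then the algorithm is globally convergent, however many local minimizers lie on benches.

## 4. ESCAPE TIME OF THE GENERIC ALGORITHM

Let $T$ be the total number of observations taken before the algorithm first samples a solution that is strictly better than $\mathbf x_0$. To analyze $T$, we strengthen Assumption 1.

*Assumption 2.* All observations are independent, and $G_i(\mathbf x)\sim N(g(\mathbf x),\sigma^2)$ with $\sigma>0$.

In the lemmas and proofs of this section we normalize so that $g(\mathbf x_0)=0$ and $\sigma=1$. Write $\sum_{i\le n}G_i(\mathbf x)=ng(\mathbf x)+W_{\mathbf x}(n)$, where the $W_{\mathbf x}$ are independent standard Brownian motions. Then the processes $Z_t(\mathbf x)=e^{-t/2}W_{\mathbf x}(e^t)$ are independent stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-s|/2}$. With $t_k=\log n_k$, Condition 3 gives

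$$\bar G_k(\mathbf x)=g(\mathbf x)+e^{-t_k/2}Z_{t_k}(\mathbf x),\qquad\mathbf x\in\mathcal E_k.$$

The first lemma says that events in separated time intervals are nearly independent. Part (a) is a form of the checkerboard estimate of Guerra et al. [1975].

**LEMMA 4.1.** *Consider the processes $Z(\mathbf x)$ of $V<\infty$ solutions. For $i=1,\dots,J$, let $A_i$ be an event determined by these processes on $[u_i,v_i]$, where $u_{i+1}-v_i\ge w>0$.*

(a) *$\Pr\{\bigcap_iA_i\}\le\prod_i\Pr\{A_i\}^\beta$, where $\beta=\frac12-\frac1{1+e^w}>0$.*

(b) *If $w\ge1$ and $\Pr\{A_i\}\ge p$ for all $i$, then the probability that at most $Jp/2$ of the events occur is at most $e^{-Jp/8}+J\sqrt V e^{-w/2}$.*

PROOF. Let $P_s$ be the transition operator of the vector process $Z$. The hypercontractivity theorem of E. Nelson [1973] states that $\|P_sf\|_{1+e^s}\le\|f\|_2$, with norms taken under the stationary law. Let $f_i(z)=\Pr\{A_i\cap\dots\cap A_J\mid Z_{u_i}=z\}$. For $i<J$, the Markov property and the inequalities of Jensen and Hölder give

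$$\|f_i\|_2\le\Pr\{A_i\}^\beta\,\|P_{u_{i+1}-v_i}f_{i+1}\|_{1+e^w}\le\Pr\{A_i\}^\beta\,\|f_{i+1}\|_2.$$

Since $\|f_J\|_2\le\Pr\{A_J\}^\beta$, this proves (a).

Given the past through time $v_i$, the vector $Z_{u_{i+1}}$ has law $N(\alpha Z_{v_i},(1-\alpha^2)I)$ with $\alpha\le e^{-w/2}$. The expected Kullback–Leibler divergence of this law from $N(0,I)$ is $-\frac V2\log(1-\alpha^2)\le V\alpha^2$. By Pinsker's inequality, the expected total variation distance is at most $\sqrt Ve^{-w/2}$. Therefore the joint law of the indicators of the $A_i$ is within $J\sqrt Ve^{-w/2}$ of the product of its marginals. Chernoff's bound proves (b). □

The next three lemmas share a setting that is general enough for use in Section 6. Fix $n,r,\Delta\ge1$ and a set $\mathcal Q\subset\Theta$ that contains $\mathbf x_0$ and on which $g\ge-n^{-1/2}$. Let $\operatorname{dist}$ be a metric on $\mathcal Q$ in which every ball of radius $u$ has at most $(2u+1)^q$ points. Put

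$$\Lambda=\{\mathbf x\in\mathcal Q:0<\operatorname{dist}(\mathbf x,\mathbf x_0)\le r+\Delta\}.$$

In these lemmas all constants are positive and depend only on $q$ and $\Delta$. The values of $c$ and $C$ may change from line to line.

For $0\le s\le\log n$ and $t$ in a window $[s,s+\delta]$, let $U_t(\mathbf x)=e^{s/2}[g(\mathbf x)+e^{-t/2}Z_t(\mathbf x)]$. This is the sample mean, rescaled by a factor that is fixed within the window. A *descent* of length $l$ from $\mathbf y$ at level $a$ is a sequence of distinct solutions $\mathbf y_0=\mathbf y,\mathbf y_1,\dots,\mathbf y_l$ in $\Lambda$ such that

- $U_t(\mathbf y_0)\le a$ for some $t$ in the window, and
- for each $i\ge1$, $\operatorname{dist}(\mathbf y_i,\mathbf y_{i-1})\le\Delta$ and $U_t(\mathbf y_i)\le U_t(\mathbf y_{i-1})$ for some $t$ in the window.

Let $D_s(\mathbf y,a)$ be the greatest length of such a descent, or 0 if there is none. It does not depend on $Z(\mathbf x_0)$. The following lemma limits how far the incumbent can move in one window, however many iterations the window contains. Its proof adapts the counting of monotone paths used in accessibility percolation [Nowak and Krug 2013].

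**LEMMA 4.2.** *There are constants $\delta$, $\lambda$ and $C$ such that $\Pr\{D_s(\mathbf y,a)\ge l\}\le Ce^{\lambda a-l}$ for all $s\in[0,\log n]$, $\mathbf y\in\Lambda$, real $a$ and integers $l\ge1$.*

PROOF. Fix distinct $\mathbf y_0,\dots,\mathbf y_l$. Let $u_i=U_s(\mathbf y_i)$, and let $o_i$ be the supremum of $|U_t(\mathbf y_i)-u_i|$ over the window. The $u_i$ are independent normal variables with variance 1. The $o_i$ are independent of one another, and by time inversion of Brownian motion each is distributed as $\sqrt{1-e^{-\delta}}\sup_{v\le1}|W(v)|$.

If the sequence is a descent, then $u_0\le a+o_0$ and $u_i-u_{i-1}\le o_i+o_{i-1}$. Also $u_l\ge Z_s(\mathbf y_l)-1$, because $s\le\log n$. Hence

$$\Sigma:=\sum_{i=1}^l|u_i-u_{i-1}|=u_0-u_l+2\sum_{i=1}^l(u_i-u_{i-1})^+\le a+1-Z_s(\mathbf y_l)+5\sum_{i=0}^lo_i.$$

By the inequalities of Markov and Hölder, this has probability at most

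$$e^{\lambda(a+1)}\left(\mathrm Ee^{-3\lambda Z_s(\mathbf y_l)}\right)^{1/3}\left(\mathrm Ee^{15\lambda o_0}\right)^{(l+1)/3}\left(\mathrm Ee^{-3\lambda\Sigma}\right)^{1/3}.\tag{2}$$

Each $u_i$ has density at most 1. Integrating over $u_l,\dots,u_1$ in turn gives $\mathrm Ee^{-3\lambda\Sigma}\le\lambda^{-l}$.

Let $\nu=(2\Delta+1)^q$ and $\lambda=2(e\nu)^3$, and choose $\delta$ so small that $\mathrm Ee^{15\lambda o_0}\le2$. Then (2) is at most $Ce^{\lambda a}(e\nu)^{-l}$. There are at most $\nu^l$ sequences to consider, and every longer descent begins with a descent of length $l$. □

We fix this $\delta$ and divide the iterations into deterministic blocks. Let $k_0=1$ and $s_i=t_{k_i}$, where $k_{i+1}$ is the first $k$ with $t_k\ge s_i+\delta$. Let $i^*$ be the last $i$ with $s_i\le\log n$. We may assume that it exists, and then $i^*\le\delta^{-1}\log n$.

Write $a_i=Z_{s_i}(\mathbf x_0)$. For $\mathbf y\in\Lambda$ and $i\le i^*$, define

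$$R_i(\mathbf y)=\Delta\,[D_{s_i}(\mathbf y,a_i)+1],$$

$$H_i(\mathbf y)=\Big\lceil R_i(\mathbf y)+|a_i|+\max\{|Z_{s_{i+1}}(\mathbf x)|:\mathbf x\in\Lambda,\ \operatorname{dist}(\mathbf x,\mathbf y)\le R_i(\mathbf y)\}\Big\rceil.$$

For $i>i^*$, set $H_i(\mathbf y)=1$. As we shall see, $H_i(\mathbf y)$ bounds both how far an incumbent at $\mathbf y$ can travel in block $i$ and how good it can look at the end of the block.

Call $\mathbf z_j,\dots,\mathbf z_{j+m-1}\in\Lambda$ a *track* if $\operatorname{dist}(\mathbf z_{i+1},\mathbf z_i)\le H_i(\mathbf z_i)$ for $j\le i<j+m-1$. The next lemma bounds the sum of the $H_i$ along all tracks at once, in the manner of greedy lattice animals [Cox et al. 1993].

**LEMMA 4.3.** *There is a constant $K$ such that, for all $j\ge0$ and $m\ge1$, the probability that some track satisfies $\sum_{i=j}^{j+m-1}H_i(\mathbf z_i)>Km$ is at most $|\Lambda|e^{-m}$.*

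PROOF. Since $a_i$ is standard normal and independent of the processes on $\Lambda$, Lemma 4.2 gives $\Pr\{R_i(\mathbf y)\ge h/4\}\le Ce^{-ch}$. Applying the normal tail bound to $a_i$, and to the solutions within distance $h/4$ of $\mathbf y$, we obtain $\Pr\{H_i(\mathbf y)\ge h\}\le Ce^{-ch}$.

Fix positive integers $h_i$ and solutions $\mathbf z_i$. The variable $H_i(\mathbf z_i)$ is determined by $Z$ on $[s_i,s_{i+1}]$, and intervals whose indices have the same parity are at least $\delta$ apart. Apply Lemma 4.1(a) to the even indices and to the odd indices, and take the geometric mean of the two bounds. This gives constants $c'$ and $C'$ such that

$$\Pr\{H_i(\mathbf z_i)=h_i\text{ for all }i\}\le\prod_iC'e^{-2c'h_i}.$$

Given the $h_i$, there are at most $|\Lambda|\prod_i(2h_i+1)^q$ possible tracks. Summing over all $(h_i)$ with $\sum_ih_i>Km$, we bound the probability in question by

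$$|\Lambda|\,e^{-c'Km}\Big[\sum_{h\ge1}C'(2h+1)^qe^{-c'h}\Big]^m,$$

which is at most $|\Lambda|e^{-m}$ when $K$ is large. □

We can now show that the starting solution holds the search close to itself.

**LEMMA 4.4.** *Suppose that Assumption 2 is satisfied and Conditions 2 and 3 hold. Let $X$ be the event that there is an iteration $\kappa$ with the following properties:*

- *for every $1\le k\le\kappa$, $\widehat{\mathbf x}_k\in\mathcal Q$, and either $\widehat{\mathbf x}_k=\mathbf x_0$ or $\operatorname{dist}(\widehat{\mathbf x}_k,\widehat{\mathbf x}_{k-1})\le\Delta$;*
- *$n_\kappa\le n$ and $\operatorname{dist}(\widehat{\mathbf x}_\kappa,\mathbf x_0)>r$.*

*Then $\Pr\{X\}\le C(1+\log n)e^{-cr}$.*

PROOF. Let $m=\lfloor r/(2K)\rfloor$. We may assume that $r$ is large. On $X$, take the first such $\kappa$, and let $\kappa'-1\ge0$ be the last earlier iteration whose incumbent is $\mathbf x_0$. Call the iterations $\kappa',\dots,\kappa$ the *excursion*. During the excursion the incumbent stays in $\Lambda$ and moves by at most $\Delta$ at a time. Define $j\in\{1,\dots,i^*+1\}$ by $k_{j-1}\le\kappa'<k_j$. It suffices to bound by $Ce^{-cr}$ the probability that $X$ occurs with a given $j$.

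Every incumbent has a sample mean no larger than those of $\mathbf x_0$ and of the previous incumbent. Consequently, if we erase the loops from a part of the excursion that lies in one window, we obtain a descent. Write $\mathbf Y_i=\widehat{\mathbf x}_{k_i}$. The iterations $k_i,\dots,k_{i+1}-1$ lie in the window that starts at $s_i$, and iteration $k_{i+1}$ adds one more move. Hence, whenever $k_i$ and $k\in[k_i,k_{i+1}]$ both belong to the excursion,

$$\operatorname{dist}(\widehat{\mathbf x}_k,\mathbf Y_i)\le R_i(\mathbf Y_i)\le H_i(\mathbf Y_i).\tag{3}$$

*The first block.* Let $\bar a$ be the supremum of $U_t(\mathbf x_0)$ over the window that starts at $s_{j-1}$. By the same argument, the incumbents on iterations $\kappa',\dots,\min(\kappa,k_j)$ lie within $\Delta[\max_{\mathbf y\in\Lambda}D_{s_{j-1}}(\mathbf y,\bar a)+2]$ of $\mathbf x_0$. The variable $\bar a$ is independent of the processes on $\Lambda$, and $\mathrm Ee^{\lambda\bar a}\le C$. By Lemma 4.2, this distance bound exceeds $r/2$ with probability at most $C|\Lambda|e^{-r/(2\Delta)}$. We discard that event, together with the event of Lemma 4.3. Then $\kappa>k_j$ and $\operatorname{dist}(\mathbf Y_j,\mathbf x_0)\le r/2$.

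*The excursion is long.* Define $l\ge j$ by $k_l<\kappa\le k_{l+1}$. Suppose that $l<j+m$. By Eq. (3), the sequence $\mathbf Y_j,\dots,\mathbf Y_l$, padded with copies of $\mathbf Y_l$, is a track. Then $\operatorname{dist}(\widehat{\mathbf x}_\kappa,\mathbf Y_j)\le Km\le r/2$, which contradicts the choice of $\kappa$. Therefore the excursion contains $k_j,\dots,k_{j+m}$, we have $j+m\le i^*$, and $\sum_{i=j}^{j+m-1}H_i(\mathbf Y_i)\le Km$.

Call block $i$ *calm* if $\mathbf Y_i\in\Lambda$ and $H_i(\mathbf Y_i)\le2K$. At least $m/2$ of the blocks $j,\dots,j+m-1$ are calm. For each of these, $\mathbf Y_{i+1}$ has a sample mean no larger than that of $\mathbf x_0$. So Eq. (3) and the definition of $H_i$ give

$$a_{i+1}\ge e^{s_{i+1}/2}g(\mathbf Y_{i+1})+Z_{s_{i+1}}(\mathbf Y_{i+1})\ge-1-2K.\tag{4}$$

*A long excursion is unlikely.* Let $\mathcal G_i$ be generated by all auxiliary random numbers, the entire processes $Z(\mathbf x)$ for $\mathbf x\ne\mathbf x_0$, and $Z_t(\mathbf x_0)$ for $t\le s_i$. Whether block $i$ is calm is determined by $\mathcal G_i$. Given $\mathcal G_i$, the variable $a_{i+1}$ is $N(\alpha a_i,1-\alpha^2)$ with $0<\alpha\le e^{-\delta/2}$. In a calm block with $i\le i^*$ we have $|a_i|\le2K$, so

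$$\Pr\{a_{i+1}<-1-2K\mid\mathcal G_i\}\ge p_1:=\Pr\left\{N(0,1)<-\frac{4K+1}{\sqrt{1-e^{-\delta}}}\right\}>0.$$

Since $a_{i+1}$ is $\mathcal G_{i+1}$-measurable, we may condition on the successive calm blocks in turn. The probability that there are at least $m/2$ of them, and that the lower bound on $a_{i+1}$ in Eq. (4) holds in each, is at most $(1-p_1)^{m/2}$.

The total for the given $j$ is $C|\Lambda|e^{-r/(2\Delta)}+|\Lambda|e^{-m}+(1-p_1)^{m/2}$. As $|\Lambda|\le(2r+2\Delta+1)^q$, this is at most $Ce^{-cr}$. □

We now state the main result.

**THEOREM 4.5.** *Suppose that Assumption 2 is satisfied and Conditions 1–4 hold. There are positive constants $c$ and $C$, depending only on $d$ and $\Delta$, for which* (i) *and* (ii) *hold.*

(i) *If $r,n\ge1$ and $g\ge g(\mathbf x_0)-\sigma/\sqrt n$ on $B(\mathbf x_0,r+\Delta)$, then*

$$\Pr\{\|\widehat{\mathbf x}_k-\mathbf x_0\|>r\text{ for some }k\text{ with }n_k\le n\}\le C(1+\log n)e^{-cr}.$$

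(ii) *If every solution better than $\mathbf x_0$ is at distance at least $L$ from it, then*

$$\Pr\{T\le\exp(e^{cL})\}\le Ce^{-cL}.$$

(iii) *Suppose also that $n_1\le\rho$ and $n_{k+1}\le\rho n_k$ for all $k$. If there is a path $\mathbf y_0=\mathbf x_0,\mathbf y_1,\dots,\mathbf y_\ell$ with $g(\mathbf y_0)=\dots=g(\mathbf y_{\ell-1})>g(\mathbf y_\ell)$, then*

$$\Pr\{T>\exp(e^{C'\ell})\}\le C'e^{-\ell},$$

*where $C'$ depends only on $d$, $\Delta$, $\epsilon$ and $\rho$.*

PROOF. Part (i) is Lemma 4.4 with the Euclidean metric, $q=d$ and $\mathcal Q=B(\mathbf x_0,r+\Delta)$.

For (ii), let $\tau$ be the iteration on which a better solution is first sampled. If there is none, then $T=\infty$. Otherwise $\|\widehat{\mathbf x}_{\tau-1}-\mathbf x_0\|\ge L-\Delta$ and, for large $L$, $T\ge n_{\tau-1}$. Apply Lemma 4.4 with $\mathcal Q=\{g\ge0\}$, $r=L-\Delta-1$ and $\log n=e^{cL/2}$, and then replace $c$ by $c/2$.

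For (iii), we construct a pattern of noise that carries the incumbent along the path. Assume that $\rho\ge e$ and let $b=\log\rho$, so that every interval $[u,u+b)$ with $u\ge b$ contains some $t_k$. Let $r=C_0\ell$, where $C_0\ge1$ will be chosen last. The constants $C_1$ and $C_2$ below do not depend on $C_0$. We may assume that $\ell$ is large, and in particular that $V=|B(\mathbf x_0,r+\Delta)|\le e^\ell$. Call the run *finished* once it has sampled $\mathbf y_\ell$ or another solution better than $\mathbf x_0$, or once its incumbent has left $B(\mathbf x_0,r)$.

*The pattern.* A *trial* occupies an interval $[s,s+3\ell b]$ with $s\ge b$. Put $\theta=(t-s)/b$, and let *slot* $i$ consist of the iterations with $\theta\in[i,i+1)$. No slot is empty. Let $\varphi$ equal 1 on $[-1,2]$, vanish outside $(-2,3)$, and be linear on the two remaining intervals. Define

$$\mu_t(\mathbf y_0)=-2\sqrt\ell\,\varphi(\theta),\qquad\mu_t(\mathbf y_j)=-2\varphi(\theta-3j)\quad(1\le j<\ell),$$

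and $\mu_t=0$ at all other solutions. The trial is *favorable* if

- $|Z_t(\mathbf x)-\mu_t(\mathbf x)|<\sqrt\ell$ for $\theta\in[0,1]$ and $\mathbf x\in B(\mathbf x_0,r+\Delta)$, and
- $|Z_t(\mathbf x)-\mu_t(\mathbf x)|<1$ for $\theta\in[3j+1,3j+4]$ and $\mathbf x\in\{\mathbf x_0\}\cup B(\mathbf y_j,\Delta+1)$, for each $j=0,\dots,\ell-2$.

*Its probability.* First replace $\mu$ by 0. For large $\ell$ the first requirement has probability at least $1/2$, since $V$ is polynomial in $\ell$. The second consists of $O(\ell)$ constraints, each of probability $\Pr\{\sup_{0\le t\le3b}|Z_t(\mathbf x_0)|<1\}>0$. Symmetric convex events are positively correlated under a centered Gaussian law [Royen 2014], so all the requirements hold together with probability at least $e^{-O(\ell)}$.

Shifting a symmetric event by $\mu$ multiplies its probability by at least $e^{-\|\mu\|^2/2}$, where $\|\mu\|$ is the Cameron–Martin norm [Li and Shao 2001]. Here

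$$\|\mu\|^2=\sum_{\mathbf x}\int\left[\tfrac{d}{dt}\mu_t(\mathbf x)+\tfrac12\mu_t(\mathbf x)\right]^2dt=O(\ell).$$

Thus a trial is favorable with probability at least $p=e^{-C_1\ell}$.

*Its effect.* Condition on all the processes $Z$, and consider a favorable trial for as long as the run is unfinished. All estimated solutions then have $g\ge0$. In slot 0 we have $Z_t(\mathbf x_0)<-\sqrt\ell<Z_t(\mathbf x)$ for every other $\mathbf x\in\mathcal E_k$, so the incumbent is $\mathbf y_0$.

Suppose that slot $3j$ ends with incumbent $\mathbf y_j$. With conditional probability at least $\epsilon$, the solution $\mathbf y_{j+1}$ is sampled on the next iteration or was sampled earlier. Suppose that this happens and that $j\le\ell-2$. In slots $3j+1$, $3j+2$ and $3j+3$, if the previous incumbent is $\mathbf y_j$ or $\mathbf y_{j+1}$, then both of these solutions belong to $\mathcal E_k$, and $\mathcal E_k\subset\{\mathbf x_0\}\cup B(\mathbf y_j,\Delta+1)$. At least one of the two has $\mu_t\le-2$, and hence $Z_t<-1$. Every other member of $\mathcal E_k$ has $\mu_t=0$, and hence $Z_t>-1$. So the incumbent stays in $\{\mathbf y_j,\mathbf y_{j+1}\}$. In slot $3j+3$ we also have $\mu_t(\mathbf y_j)=0$, so the incumbent there is $\mathbf y_{j+1}$.

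By induction, a favorable trial finishes the run with conditional probability at least $\epsilon^\ell$, whatever happened before it.

*Repeated trials.* Take $J=\lceil2e^\ell\epsilon^{-\ell}/p\rceil$ trials separated by gaps of length $w=2\log J+3\ell$. They fit into $[b,e^{C_2\ell}]$. By Lemma 4.1(b), at least $e^\ell\epsilon^{-\ell}$ of them are favorable, except with probability $\exp(-e^\ell/4)+e^{-\ell}$. In that case the run is finished by time $e^{C_2\ell}$, except with probability $\exp(-e^\ell)$.

Finally, let $C_0=\max\{1,(C_2+1)/c\}$, with $c$ from Lemma 4.4. By that lemma with $\mathcal Q=\{g\ge0\}$, the probability that the run finishes by this time through leaving $B(\mathbf x_0,r)$ is $O(e^{-\ell})$. Outside these events, $T\le V\exp(e^{C_2\ell})$. □

*Remarks.*

(1) If a nearest better solution is reached by $L$ steps along a coordinate direction within the plateau of $\mathbf x_0$, then (ii) and (iii) apply with $\ell=L$. Hence $cL\le\log\log T\le C'L$, except with a probability that is exponentially small in $L$.

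(2) Part (i) does not need exact ties. Suppose that no solution within distance $r+\Delta$ improves on $\mathbf x_0$ by more than $\eta$. Then, except with probability $O(e^{-cr/2})$, the incumbent does not travel farther than $r$ until the sample size exceeds $\min\{\sigma^2/\eta^2,\exp(e^{cr/2})\}$.

(3) The proof of (iii) bounds the time needed to sample $\mathbf y_\ell$ even when $g(\mathbf y_\ell)=g(\mathbf x_0)$. If $g$ is constant on $\Theta=\mathcal Z^d$ and $n_k$ is as in (iii), the Borel–Cantelli lemma therefore shows that, with probability 1, $\max_{j\le k}\|\widehat{\mathbf x}_j-\mathbf x_0\|/\log\log n_k$ eventually lies between two positive constants.

(4) Common random numbers are often modeled by adding the same independent term $\zeta_i$ to $G_i(\mathbf x)$ for all $\mathbf x$. Under Condition 3 this term cancels in Step 3, so we may condition on it. Theorem 4.5 then holds without change.

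## 5. DESIGNING ESTIMATION SCHEMES WHEN $g$ IS FLAT

Condition 2 leaves the allocation almost unrestricted. In this section we use that freedom to move the incumbent, which shows that Condition 3 cannot be dropped from Theorem 4.5(ii). The idea is to treat the sample mean of $\mathbf x_0$ as a threshold.

Let $\mathcal S_k=\mathcal{LN}(\widehat{\mathbf x}_{k-1})$ and $\mathcal E_k=\mathcal S_k\cup\{\mathbf x_0\}$. The scheme takes as input a budget $M$ and a path $\mathbf y_0=\mathbf x_0,\mathbf y_1,\dots,\mathbf y_J$ to be explored.

**Algorithm Steering**

*Step 0.* Take $4M$ observations of $\mathbf x_0$, and call their average $\gamma$.

*Step 1.* On iteration $k\le J$, observe $\mathbf y_k$ one observation at a time until it has a sample mean below $\gamma$. Observe every other member of $\mathcal E_k\setminus\{\mathbf x_0\}$ until it has a sample mean above $\gamma$.

*Step 2.* After iteration $J$, or as soon as Step 1 calls for more than $M$ observations in total, switch to equal allocation with $4M\le n_k\to\infty$.

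This algorithm satisfies Conditions 1, 2 and 4. It departs from equal allocation on at most $J$ iterations.

**THEOREM 5.1.** *Suppose that Assumption 2 is satisfied and that $g=g(\mathbf x_0)$ on $\mathcal{LN}(\mathbf y_k)$ for all $k<J$. Then, with probability at least $1-C(d^2J^2/M)^{1/4}$, where $C$ is an absolute constant, $\widehat{\mathbf x}_k=\mathbf y_k$ for all $k\le J$ and these iterations use at most $5M$ observations.*

PROOF. The conclusion holds unless Step 1 exceeds its budget. Call this event $F$. Given $\gamma$, the variables $(G_i(\mathbf x)-\gamma)/\sigma$ used in Step 1 are independent $N(\eta,1)$, where $\eta=(g(\mathbf x_0)-\gamma)/\sigma\sim N(0,1/(4M))$.

Suppose first that $\eta=0$. Step 1 consists of at most $(2d+1)J$ passages of a standard normal random walk across zero. From a distance $u\ge0$, the passage time $S$ satisfies $\Pr\{S>t\}\le C(1+u)/\sqrt t$ [Lawler and Limic 2010, Section 5.1]. Each passage starts at zero or at the overshoot of an earlier passage. An overshoot has mean less than 1, because $\mathrm E[\xi-v\mid\xi>v]\le\sqrt{2/\pi}$ for standard normal $\xi$ and $v\ge0$. Hence $\mathrm E\min(S,M)\le C\sqrt M$ for each passage, and Markov's inequality gives $\Pr_0\{F\}\le CdJ/\sqrt M$.

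The event $F$ is determined by the first $M$ observations of Step 1. Applying the Cauchy–Schwarz inequality to their likelihood ratio gives $\Pr_\eta\{F\}\le e^{M\eta^2/2}\Pr_0\{F\}^{1/2}$. Finally, $\mathrm Ee^{M\eta^2/2}=2/\sqrt3$. □

## 6. COMPASS AND REVISED COMPASS

In this section we compare the two versions of COMPASS on problems that have a long bench.

### 6.1 The Algorithms

Both algorithms draw $m_k$ solutions uniformly from the most promising area

$$\mathcal C_k=\{\mathbf x\in\Theta_k:\|\mathbf x-\widehat{\mathbf x}_{k-1}\|\le\|\mathbf x-\mathbf y\|\text{ for all }\mathbf y\in\mathcal S(k-1)\}.$$

If $\Theta$ is finite, then $\Theta_k=\Theta$. Otherwise $\Theta_k$ is the part of $\Theta$ inside a box that contains the local neighbors of the incumbent. A face of this box moves outward by a fixed amount whenever the incumbent comes within a fixed distance of it. An unsampled local neighbor of the incumbent always lies in $\mathcal C_k$, so it is sampled with probability at least $1/|\mathcal C_k|$.

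COMPASS uses $\mathcal E_k=\mathcal S(k)$. Revised COMPASS uses $\mathcal E_k=\mathcal S_k\cup\{\mathbf x_0\}\cup\mathcal P_k'$. To form $\mathcal P_k'$, relax the integrality constraints in $\mathcal C_k$ and draw the $d$ axis-parallel chords of the resulting convex set through the incumbent. Then $\mathcal P_k'$ consists of the incumbent and those $\mathbf y\in\mathcal S(k-1)$ for which an endpoint of a chord is equidistant from $\mathbf y$ and the incumbent. Both algorithms satisfy Condition 2 [Hong and Nelson 2007].

We assume that $1\le m_k\le\bar m$ and that the allocation is equal. We call the schedule $n_k$ *slow* if every sufficiently large integer $n$ occurs in it at least $n$ times. The logarithmic schedule of Hong and Nelson, which we take to be $\lceil5(\log k)^{1.01}\rceil$ for large $k$, is slow. All parameters of the algorithms, and $\sigma$, are held fixed as the problem size $L$ grows.

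### 6.2 Two Examples

*The half-line.* Let $\Theta=\{0,1,2,\dots\}$ and $\mathbf x_0=0$. Let $g(x)=0$ for $x<L$ and $g(x)=|x-2L|-L-1$ for $x\ge L$. Put $\mathbf y_j=j$.

*The cube.* Let $d=2L$ and $\Theta=\{0,1\}^d$, with relaxation $[0,1]^d$. We identify solutions with subsets of $\{1,\dots,d\}$. Put $\mathbf y_j=\{1,\dots,j\}$ for $0\le j\le L$, and $\mathbf x_0=\mathbf y_0$. Let $g(\mathbf y_j)=0$ for $j<L$, $g(\mathbf y_L)=-1$, and $g(\mathbf x)=\sigma(d+|\mathbf x|)$ at all other solutions.

In both problems $\mathbf y_0,\dots,\mathbf y_{L-1}$ form a bench with exit $\mathbf y_L$, and the global minimizer is the only basin. On the cube, revised COMPASS may sample far from the incumbent, so Theorem 4.5 does not apply with constants independent of $L$. The next lemma shows that these distant samples miss the bench.

**LEMMA 6.1.** *Suppose that Assumption 2 is satisfied and that revised COMPASS is applied to the cube. With probability tending to 1 as $L\to\infty$, the following hold until $\mathbf y_L$ is sampled. Every incumbent lies on the bench. Every move from $\mathbf y_j$ to $\mathbf y_l\ne\mathbf x_0$ has $|l-j|\le6$. Moreover, $\mathbf y_L$ is first sampled from an incumbent $\mathbf y_j$ with $j\ge L-6$.*

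PROOF. Write $G_i(\mathbf x)=g(\mathbf x)+\sigma\xi_i(\mathbf x)$. Let $\Omega_0$ be the event that $|n^{-1}\sum_{i\le n}\xi_i(\mathbf x)|<d/2$ for all $\mathbf x$ and $n$. Its complement has probability at most $2^{d+1}\sum_{n\ge1}e^{-nd^2/8}\to0$. On $\Omega_0$, a solution with $g\ge\sigma d$ never beats $\mathbf x_0$. This proves the first claim.

The algorithm treats the coordinates symmetrically. We may therefore take $\mathbf y_j=\{\pi(1),\dots,\pi(j)\}$ for an independent uniform permutation $\pi$. For $i<L$, let *run* $i$ use the same $\xi$ and the same auxiliary random numbers as the true run, but assign the value $\sigma(d+|\mathbf x|)$ to $\mathbf y_{i+1},\dots,\mathbf y_L$ as well. Run $i$ depends on $\pi$ only through $\pi(1),\dots,\pi(i)$. On $\Omega_0$, all of its incumbents are subsets of $\mathbf y_i$.

Fix $w$ with $7\le w\le L-i$. Consider the solutions sampled in run $i$ that have the form $\mathbf y_i\cup A$, where $A$ is disjoint from $\mathbf y_i$ and $|A|=w$. On $\Omega_0$, such a solution is at squared distance at least $w$ from the incumbent. If it is sampled on a later iteration than $\mathbf y_i\cup A'$, then the definition of $\mathcal C_k$ gives $w\le2(w-|A\cap A'|)$, that is, $|A\cap A'|\le w/2$.

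It follows that each set of $t=\lfloor w/2\rfloor+1$ coordinates lies in at most $\bar m$ of the sets $A$. So there are at most $\bar m\binom{d-i}{t}/\binom wt$ such sets. Given $\xi$ and run $i$, the set $\mathbf y_{i+w}\setminus\mathbf y_i$ is a uniform $w$-subset of the remaining $d-i\ge L+w$ coordinates. Since $w-t\ge3$, the probability that $\Omega_0$ holds and run $i$ ever samples $\mathbf y_{i+w}$ is at most

$$\frac{\bar m\binom{d-i}{t}}{\binom wt\binom{d-i}{w}}=\frac{\bar m}{\binom{d-i-t}{w-t}}\le\frac{\bar m}{\binom{L+3}{3}}\le\frac{6\bar m}{L^3}.$$

There are at most $L^2$ pairs $(i,w)$, so with probability tending to 1 none of these events occurs.

When the largest sampled index in the true run is $i$, the true run agrees with run $i$ through the sampling step at which that index next increases. Hence the largest sampled index grows by at most 6 at a time. In particular, any $\mathbf y_l\in\mathcal S_k$ has a previously sampled $\mathbf y_{l'}$ with $|l-l'|\le6$.

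Now let $\widehat{\mathbf x}_{k-1}=\mathbf y_j$, and note that $\|\mathbf y_l-\mathbf y_j\|^2=|l-j|$. If $\mathbf y_l\in\mathcal S_k$, then the definition of $\mathcal C_k$ gives $|l-j|\le|l-l'|\le6$. This includes the case $l=L$. If $\mathbf y_l\in\mathcal P_k'$, then some point $\mathbf y_j+s\mathbf e$, with $\mathbf e$ a coordinate vector and $|s|\le1$, is equidistant from $\mathbf y_j$ and $\mathbf y_l$. In that case $|l-j|=2s\,\mathbf e'(\mathbf y_l-\mathbf y_j)\le2$. □

**THEOREM 6.2.** *Suppose that Assumption 2 is satisfied and that both algorithms use equal allocation with a slow schedule. There are positive constants $c$ and $C$, independent of $L$, such that on both the half-line and the cube, with probability tending to 1 as $L\to\infty$,*

$$T\le\exp(CL^2\log^2L)\ \text{ for COMPASS},\qquad T\ge\exp(e^{cL})\ \text{ for revised COMPASS}.$$

*On the half-line, revised COMPASS also satisfies $T\le\exp(e^{CL})$ with probability tending to 1.*

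PROOF. On the half-line, the right end of the box never exceeds the largest sampled solution by more than a constant $\Delta$. Consecutive sampled solutions are therefore at most $\Delta$ apart, and $\mathcal C_k\subset B(\widehat{\mathbf x}_{k-1},\Delta)$ for both algorithms. The set $\mathcal P_k'$ consists of the incumbent and its nearest sampled solution on each side. Thus revised COMPASS satisfies Conditions 1–4 with $\epsilon=1/(2\Delta+1)$. A slow schedule has bounded ratios $n_{k+1}/n_k$, so Theorem 4.5 gives both bounds.

On the cube, apply Lemma 4.4 with $\mathcal Q$ equal to the bench, $\operatorname{dist}(\mathbf y_j,\mathbf y_l)=|j-l|$, $q=1$, $\Delta=6$ and $r=L-7$. Together with Lemma 6.1, it gives

$$\Pr\{T\le n\}\le o(1)+C(1+\log n)e^{-cL}$$

for revised COMPASS. Taking $\log n=e^{cL/2}$ and renaming $c$ proves the lower bound.

We turn to COMPASS. Until a better solution is sampled, all incumbents lie on the bench. On the cube this holds on the event $\Omega_0$ from the proof of Lemma 6.1. On the half-line it holds for large $L$, because the first solution sampled beyond the bench is less than $L+\Delta$ and so is better than $\mathbf x_0$. For large $L$ we also have $|\mathcal C_k|\le4^L$ in both problems.

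Let $J=\lceil16L\log L\rceil$. Divide the sample sizes $\nu_i=L^{10(L+i)}$, $1\le i\le LJ$, into consecutive groups $j=0,\dots,L-1$ of $J$ sizes each. By symmetry, at any one of these sizes $\mathbf y_j$ has the smallest sample mean on the bench with probability $1/L$. Apply Lemma 4.1(b) with $V=L$ and $w=10\log L$. Except with probability $L(L^{-2}+JL^{-9/2})\to0$, each group $j$ contains a size $\nu_i$ at which $\mathbf y_j$ has the smallest sample mean.

Condition on the observations, and suppose that $\mathbf y_j$ has been sampled before this size is reached. Since $\mathcal E_k=\mathcal S(k)$, the solution $\mathbf y_j$ is the incumbent on every iteration with $n_k=\nu_i$, unless a better solution has already been sampled. There are at least $\nu_i$ such iterations. The probability that they sample neither $\mathbf y_{j+1}$ nor a better solution, if $\mathbf y_{j+1}$ is still unsampled, is at most $(1-4^{-L})^{\nu_i-1}=o(1/L)$.

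By induction on $j$, with probability tending to 1 a better solution is sampled while $n_k\le\nu_{LJ}$. At most $4^L$ solutions are sampled before it. Hence $T\le4^L\nu_{LJ}\le\exp(CL^2\log^2L)$. □

Theorem 6.2 does not contradict the efficiency comparison of Hong and Nelson [2007], which assumes a unique local minimizer. It shows that the estimates omitted by the revision are useful when there are ties. After a return to $\mathbf x_0$, COMPASS can resume from any solution it has sampled, whereas revised COMPASS has to cross the bench again. On the half-line, Theorem 5.1 with $J=L-1$ shows that a change of allocation does better than either, since a budget of order $L^2$ finds the exit with any prescribed probability less than 1.
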